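# A Sharp Index Theorem for Bandit Problems with Any Number of Arms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gittins and Jones (1974) proved that a discounted bandit problem with finitely many independent arms can be solved one arm at a time. Each arm carries an index, and the optimal strategies are those that always select an arm of largest index. Banks and Sundaram (1992) extended this result to countably many arms. Sundaram (2003, Theorem 4.2) extended it to an arbitrary set of arms, under the hypothesis that an arm of largest index is always available.

Sundaram left three conjectures. The first is that no optimal strategy exists when this hypothesis fails; he proved this only for transitions with countable support. The second (his Conjecture 4.4) is that a strategy which always stays within a small $\eta$ of the supremum of the indices is nearly optimal. The third (his Conjecture 4.5) is a converse to the second.

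More is known when there are finitely many arms. Whittle (1980) found a product formula for the value, which Wang (2023) extends to conditionally independent arms. Glazebrook (1982) bounded the loss of a strategy from above in terms of the indices of the arms it selects. Katehakis and Veinott (1987) showed that approximate index rules are approximately optimal; see also Fay and Walrand (1991). Such bounds are the standard justification for using numerically computed indices (Edwards, 2019). To our knowledge, this literature does not determine how badly a nearly index-maximal strategy can perform with a given number of arms.

This paper strengthens Sundaram's theorem in two steps. Throughout, rewards lie in $[0,1]$, and worths and indices are measured per period.

In section 4 we remove his hypothesis and make his conclusion quantitative. Let $\Gamma(\sigma)$ be the expected discounted sum of the amounts by which a strategy $\sigma$ misses the supremum of the indices. For any set of arms, the loss of $\sigma$ lies between $(1-\delta)^2\Gamma(\sigma)$ and $\Gamma(\sigma)$, where $\delta$ is the discount factor. Both bounds are attained. This proves the first conjecture, proves the second with the best constant, and supplies the correct form of the third.

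In section 5 we determine the lowest worth of a strategy that always stays within $\eta$ of the supremum, given the value $v$ of the problem and the number $n$ of arms. Although the exact index theorem does not depend on $n$, this guarantee does. With infinitely many arms it is exactly $(v-\eta/(1-\delta))^+$. With $n$ arms, the best guarantee valid for all discount factors is exactly
$$v\,\big((v-\eta)^+\big)^{n-1}.$$
For fixed $n$, $\delta$ and $v>0$, we find the exact guarantee for all sufficiently small $\eta$. Finally, one explicit curve gives the guarantee for all parameter values, up to a shift of $3\eta$ in its argument and $\eta$ in its value.

Section 2 sets out the model, and section 3 collects what we need about a single arm. Sections 4 and 5 contain the results. The lower bounds of section 5 are proved in the Appendix.

## 2 Bandit Problems

### 2.1 The Framework

A bandit problem consists of the following:

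1. A non-empty set $I$ of arms, of any cardinality, with disjoint state spaces $X_i$. Their union $S$ carries a $\sigma$-field containing each $X_i$.
2. A measurable reward function $r:S\to[0,1]$.
3. A transition probability $q$ on $S$, with $q(X_i|s)=1$ for $s\in X_i$.
4. A discount factor $\delta\in(0,1)$ and an initial state $\bar x\in\prod_{i}X_i$.

One arm is played at each date $t=0,1,\dots$. If its state is $s$, it pays $r(s)$ and moves according to $q(\cdot|s)$. The other arms do not move. No topological assumptions are made. Any uniformly bounded rewards, as assumed by Sundaram, can be brought into $[0,1]$ by an affine change of units.

### 2.2 Strategies

We identify a *strategy* $\sigma$ with the process it generates on some filtered probability space $(\Omega,(\mathcal F_t),\mathbb P)$. This process consists of arms $i_t$ and states $x^t$, where $x^0=\bar x$ and $x^{t+1}$ agrees with $x^t$ outside coordinate $i_t$. Writing $s_t=x^t_{i_t}$ and $s'_t=x^{t+1}_{i_t}$, we require that:

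1. $s_t$ is $\mathcal F_t$-measurable, and $\{i_t=i_\tau\}\in\mathcal F_t$ for $\tau<t$;
2. $s'_t$ is $\mathcal F_{t+1}$-measurable, with conditional law $q(\cdot|s_t)$ given $\mathcal F_t$.

For countable $I$ this covers all history-dependent, possibly randomized, strategies. If $I$ is a Borel space and the data are jointly Borel, it covers all Borel strategies, including those that range over uncountably many arms.

The *worth* of $\sigma$ and the *value* of the problem are
$$W(\sigma)=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E\,r(s_t),\qquad V=\sup_\sigma W(\sigma).$$
A strategy is *$\epsilon$-optimal* if $W(\sigma)\ge V-\epsilon$, and *optimal* if $W(\sigma)=V$.

## 3 The Gittins Index

Let $\phi(s,m)$ be the value of a single arm in state $s$ when one may retire at any time on $m$ per period. For each $m$, it is the unique bounded measurable solution of
$$\phi(s,m)=\max\{m,C(s,m)\},\qquad C(s,m)=(1-\delta)r(s)+\delta\int\phi(s',m)\,q(ds'|s).$$
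The *Gittins index* is $\mu(s)=\inf\{m\mid\phi(s,m)=m\}$. Sundaram's indices and worths are both $1/(1-\delta)$ times ours, so ratios of losses to index differences are the same in either normalization.

Put $\mu^*(x)=\sup_i\mu(x_i)$. The *gap* of a strategy at date $t$, and its *total gap*, are
$$\gamma_t=\mu^*(x^t)-\mu(s_t),\qquad \Gamma(\sigma)=\sum_{t\ge0}\delta^t\,\mathbb E\gamma_t .$$
(Measurability of $\gamma_t$ is checked in section 4.) We call $\sigma$ an *$\eta$-index strategy* if $\gamma_t\le\eta$ almost surely for every $t$. A *Gittins index strategy* is a $0$-index strategy.

The next lemma is classical in substance (Whittle, 1980). Let $F(s,\cdot)$ be the right derivative of $\phi(s,\cdot)$, and let $G(s,u)=\int F(s',u)\,q(ds'|s)$.

**Lemma 3.1** *The index $\mu$ is measurable, with values in $[0,1]$. The functions $F$ and $G$ are jointly measurable, and $F(s,\cdot)$ and $G(s,\cdot)$ are distribution functions of laws on $[0,1]$. Moreover,*
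$$F(s,u)=\begin{cases}\delta G(s,u),&u<\mu(s),\\ 1,&u\ge\mu(s),\end{cases}\tag{3.1}$$
$$(1-\delta)(1-r(s))=\int_{\mu(s)}^1\big(1-\delta G(s,u)\big)\,du.\tag{3.2}$$

**Proof** Start value iteration from $\max\{m,0\}$. Each iterate is measurable in $s$. As a function of $m$, it is convex, non-decreasing, 1-Lipschitz, constant on $(-\infty,0]$, and equal to $m$ on $[1,\infty)$. The limit $\phi$ inherits these properties, which gives the assertions about $F$ and $G$.

By dominated convergence, $C(s,\cdot)$ has right derivative $\delta G(s,\cdot)$. So $m-C(s,m)$ is continuous and strictly increasing in $m$. It is non-positive at $0$ and equals $(1-\delta)(1-r(s))\geq 0$ at $1$. Its unique zero is $\mu(s)$. This gives (3.1), and shows that $\{\mu\le m\}=\{C(\cdot,m)\le m\}$ is measurable. Integrating the derivative of $m-C(s,m)$ from $\mu(s)$ to $1$ gives (3.2). $\square$

Our worst cases will be built from the following deterministic arms.

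**Example 3.2** Let $\alpha_0\le\alpha_1\le\cdots$ lie in $[0,1]$ and satisfy $\delta\alpha_{k+1}\le\alpha_k$. The *ladder* $(\alpha_k)$ is the arm that starts in state $0$, moves from $k$ to $k+1$, and has rewards
$$r(k)=\frac{\alpha_k-\delta\alpha_{k+1}}{1-\delta}\in[0,1].$$
The function $\phi(k,m)=\max\{m,\alpha_k\}$ gives $C(k,m)=\alpha_k+\delta(m-\alpha_{k+1})^+$, and so solves the retirement equation. Hence $\mu(k)=\alpha_k$, and $F(k,\cdot)$ is the point mass at $\alpha_k$.

## 4 The Index Theorem for an Arbitrary Set of Arms

### 4.1 The Loss of a Strategy

Define $P(x,u)=\prod_{i\in I}F(x_i,u)$ as the infimum of the finite subproducts. By (3.1), each factor is either $1$ or at most $\delta$. The product is therefore $0$ if infinitely many indices exceed $u$, and has only finitely many factors different from $1$ otherwise. In either case,
$$P(x,u)\le\delta\ \text{ for }u<\mu^*(x),\qquad P(x,u)=1\ \text{ for }u\ge\mu^*(x).\tag{4.1}$$
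Put
$$U(x)=1-\int_0^1P(x,u)\,du,\qquad \Delta(x,j)=\int_{\mu(x_j)}^{\mu^*(x)}\big(1-P(x,u)\big)\big(1-\delta G(x_j,u)\big)\,du .$$

**Theorem 4.1** *In every bandit problem, $V=U(\bar x)$. Every strategy $\sigma$ satisfies*
$$V-W(\sigma)=\sum_{t\ge0}\delta^t\,\mathbb E\,\Delta(x^t,i_t)\tag{4.2}$$
*and*
$$(1-\delta)^2\,\Gamma(\sigma)\ \le\ V-W(\sigma)\ \le\ \Gamma(\sigma).\tag{4.3}$$
*In particular, a strategy is optimal if and only if it is a Gittins index strategy.*

**Remark** For finite $I$, the formula for $V$ and the method of verifying it are Whittle's (1980), and upper bounds of the kind in (4.3) go back to Glazebrook (1982). Sundaram regarded Whittle's method as tied to finitely many arms. The dichotomy in (3.1) is what allows it to extend.

**Proof** We first deal with measurability. Let $I_u=\{i\mid\mu(\bar x_i)>u\}$. For each rational $u$, select all of $I_u$ if it is finite, and a countably infinite subset of it otherwise. Let $J$ be the countable, non-empty set of selected arms. Each $I_u$ is the union of the sets $I_{u'}$ over rational $u'>u$. Hence, for every real $u$, either $I_u\subset J$ or $I_u\cap J$ is infinite.

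Fix a strategy, and let $Q_t(u)=\prod_{i\ne i_t}F(x^t_i,u)$. The arms outside $J\cup\{i_0,\dots,i_t\}$ can be omitted from this product: either their factors all equal $1$, or the unplayed arms of $J$ already make the product $0$. So $Q_t(u)$ is the product of the following countably many factors:

- $F(\bar x_i,u)$, for each $i\in J\setminus\{i_0,\dots,i_t\}$;
- $F(s'_\tau,u)$, for each $\tau<t$ with $i_\tau\notin\{i_{\tau+1},\dots,i_t\}$.

Thus $Q_t$ is jointly measurable with respect to $\mathcal F_t$ and the Borel sets. We have
$$P(x^t,u)=Q_t(u)F(s_t,u),\qquad P(x^{t+1},u)=Q_t(u)F(s'_t,u).$$
It follows that $U(x^t)$, $\mu^*(x^t)$ (by (4.1)) and $\Delta(x^t,i_t)$ are $\mathcal F_t$-measurable.

By Fubini's theorem, and then by (3.1) and (3.2),
$$\begin{aligned}
U(x^t)-\delta\,\mathbb E[U(x^{t+1})|\mathcal F_t]-(1-\delta)r(s_t)
&=(1-\delta)(1-r(s_t))-\int_0^1Q_t(u)\big(F(s_t,u)-\delta G(s_t,u)\big)du\\
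&=\int_{\mu(s_t)}^1\big(1-Q_t(u)\big)\big(1-\delta G(s_t,u)\big)du .
\end{aligned}$$
For $u\ge\mu(s_t)$ we have $Q_t(u)=P(x^t,u)$. By (4.1), the last integral is therefore $\Delta(x^t,i_t)$. Multiplying by $\delta^t$, taking expectations and summing gives (4.2) with $U(\bar x)$ in place of $V$.

Both factors in the integrand of $\Delta$ lie in $[1-\delta,1]$ for $u<\mu^*(x)$. So $(1-\delta)^2\gamma_t\le\Delta(x^t,i_t)\le\gamma_t$, which gives (4.3) with $U(\bar x)$ in place of $V$. In particular $V\le U(\bar x)$.

For the reverse inequality, enumerate $J$ and fix $\eta>0$. As long as only arms of $J$ have been played, the choice of $J$ ensures that $\mu^*(x^t)=\sup_{i\in J}\mu(x^t_i)$. We may therefore always play the first arm of $J$ whose index exceeds $\mu^*(x^t)-\eta$. This strategy has worth at least $U(\bar x)-\eta/(1-\delta)$. Hence $V=U(\bar x)$. $\square$

**Example 4.2** Both bounds in (4.3) are attained with two arms.

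Let one arm pay $1$ once and $0$ thereafter, and let the other always pay $0$. Their initial indices are $1$ and $0$. Playing the second forever loses $1-\delta$, while $\Gamma=1/(1-\delta)$.

Now let one arm always pay $1$, and let the other pay $0$ once and $1$ thereafter. Their initial indices are $1$ and $\delta$. Playing the second forever loses $1-\delta=\Gamma$.

### 4.2 Existence of Optimal Strategies

If $I$ is finite, a Gittins index strategy obviously exists. If $I$ is infinite, let
$$m^*=\sup\{u\mid I_u\text{ is infinite}\},\qquad K=\{i\mid\mu(\bar x_i)\ge m^*\}.$$
The two conditions below are Sundaram's (2003, Theorem 4.1) criterion for the Gittins index strategy to be well defined. The following theorem therefore proves his first conjecture.

**Theorem 4.3** *Let $I$ be infinite. An optimal strategy exists if and only if either*

(a) *$K$ is infinite, or*

(b) *some arm in $K$, if played forever, almost surely never has an index below $m^*$.*

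**Proof** By Theorem 4.1, it suffices to check that (a) or (b) holds exactly when a Gittins index strategy exists. At every date, $\mu^*(x^t)\ge m^*$, and only finitely many indices exceed any given $u>m^*$. So the supremum is attained if and only if some arm has index at least $m^*$.

Let $f(s)=\mathbb E\,\delta^\tau$, where $\tau\geq0$ is the first date at which an arm started from $s$ and played forever has index below $m^*$, and $\delta^\infty=0$. Condition (b) says that $f(\bar x_i)=0$ for some $i\in K$. We have
$$f(s)=\delta\int f(s')\,q(ds'|s)\quad\text{whenever }\mu(s)\ge m^*.\tag{4.4}$$
In particular, the set $\{f=0\}$ is absorbing, and $\mu\ge m^*$ on it.

Suppose (a) or (b) holds. Enumerate a countable set $K'\subset K$ that contains $I_{m^*}$, and that is infinite in case (a) or contains the given arm in case (b). As long as only arms of $K'$ are played, one of them almost surely has index at least $m^*$, while all arms outside $K'$ have index at most $m^*$. Always playing the first arm of $K'$ that attains the supremum is a Gittins index strategy.

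Conversely, suppose that $K$ is finite and a Gittins index strategy exists. It plays only arms of index at least $m^*$, and hence only arms in $K$. By (4.4), $\delta^t\,\mathbb E\prod_{i\in K}f(x^t_i)$ does not depend on $t$. Letting $t\to\infty$ gives $\prod_{i\in K}f(\bar x_i)=0$, which is (b). $\square$

### 4.3 Nearly Optimal Strategies

The next statement follows from (4.3) and Markov's inequality.

**Corollary 4.4** *In every bandit problem:*

(a) *every $(1-\delta)\epsilon$-index strategy is $\epsilon$-optimal;*

(b) *every $\epsilon$-optimal strategy satisfies $\sum_t\delta^t\,\mathbb P(\gamma_t\ge\eta)\le\epsilon/((1-\delta)^2\eta)$ for all $\eta>0$.*

Part (a) proves Sundaram's Conjecture 4.4. Theorem 5.2(a) below shows that, for $\epsilon<1$, the tolerance $(1-\delta)\epsilon$ cannot be increased.

His Conjecture 4.5 asks for an $\eta$, depending on $\epsilon$, that bounds every gap of every $\epsilon$-optimal strategy. This holds trivially for $\eta=1$, and fails in general for every $\eta<1$. Indeed, take two arms that always pay $1$ and $0$, and play the second only at date $T$. The loss is $(1-\delta)\delta^T$, which is arbitrarily small, but $\gamma_T=1$. Part (b) is the appropriate substitute, and it holds with equality (at $\eta=1$, $\epsilon=1-\delta$) in the first problem of Example 4.2.

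## 5 Approximate Index Strategies and the Number of Arms

Fix $\eta>0$ and write $\kappa=\eta/(1-\delta)$. Theorem 4.1 guarantees an $\eta$-index strategy a worth of $V-\kappa$. This says nothing once $1-\delta\le\eta$. The following example shows that a substantial loss is then possible.

**Example 5.1** Take two arms, each paying $0$ on its first $k$ plays and $1$ thereafter. They are ladders with indices $\delta^k,\delta^{k-1},\dots,1,1,\dots$, and $V=\delta^k$. Alternating between them keeps every gap at most $1-\delta$, but has worth $\delta^{2k}=V^2$.

A related effect is familiar in continuous time, where an index strategy must also specify how effort is shared among tied arms (Kaspi and Mandelbaum, 1998). We will see that Example 5.1 is essentially the worst case for two arms, even when their transitions are random.

### 5.1 The Worst Case

For a cardinal $n\ge2$ and $v\in[0,1]$, let $w_n(v)$ be the infimum of $W(\sigma)$ over all problems with $n$ arms, discount factor $\delta$ and value $v$, and all $\eta$-index strategies $\sigma$ in them.

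For finite $n$, put $d=n-1$ and $b=\min\{1,n\kappa/d\}$. Define
$$\Lambda(v)=\sum_{t\ge0}\delta^t\min\Big\{\eta,\ \big(1-v+\eta-\eta\lfloor t/d\rfloor\big)^+\Big\},$$
$$h(v)=v-\kappa\big(1-e^{-d(1-v)/\kappa}\big),\qquad 
g(v)=\begin{cases}0,&v\le0,\\ h(b)\,(v/b)^n,&0\le v\le b,\\ h(v),&b\le v\le1.\end{cases}$$

**Theorem 5.2** *Let $\delta\in(0,1)$, $\eta>0$ and $v\in[0,1]$.*

(a) *If $n$ is infinite, then $w_n(v)=(v-\kappa)^+$.*

*If $n$ is finite, the following hold.*

(b) *$w_n(v)\ge v-\Lambda(v)$, with equality whenever $\eta\le v(1-\delta)/(1+\delta)$.*

(c) *$w_n(v)\ge v((v-\eta)^+)^{n-1}$. If $1-\delta\le\eta$, then also $w_n(v)\le\delta^{-n}\,v((v-\eta)^+)^{n-1}$. Consequently,*
$$\inf_{0<\delta<1}w_n(v)=v\big((v-\eta)^+\big)^{n-1}.$$

(d) *$g(v-3\eta)\le w_n(v)\le g(v)+\eta$.*

**Remark** By (c), the largest loss over all $\delta$ and $v$ tends, as $\eta\to0$, to
$$\max_{0\le v\le 1}\,(v-v^n)=(1-1/n)\,n^{-1/(n-1)}.$$
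This is $1/4$ for two arms and tends to $1$ as $n\to\infty$. Part (d) is not an exact formula, but its constants do not depend on $n$ or $\delta$. In particular, $w_n\to g$ when $\eta\to0$ and $\delta\to1$ with $\kappa$ fixed.

We record some properties of $g$. Write $\xi(v)=e^{-d(1-v)/\kappa}$. Then $h'=1+d\xi$, so $h$ is increasing and convex, and $0<h(b)\le b$. If $b<1$, then
$$nh(b)/b=n-d(1-\xi(b))=h'(b).$$
Hence $g$ is non-decreasing, convex and continuously differentiable on $(-\infty,1]$. The function $L(v)=v-g(v)$ is thus concave. Differentiating on $[0,b]$ and on $[b,1]$ gives
$$L(v)=\big(d+L'(v)\big)\frac{\min\{v,b\}}{n}\quad(0\le v\le1),\qquad L(1)=0,\quad L'(1)=-d.\tag{5.1}$$

The lower bound in (a) follows from (4.3) and $W\ge0$. The lower bounds in (b)–(d) are proved in Appendix A. We now prove the upper bounds.

### 5.2 Extremal Problems

**Lemma 5.3** *Let $n$ be finite. Suppose that $a_0\le a_1\le\cdots$ lie in $[0,1]$, and that $\delta a_{k+n}\le a_k$ and $a_{k+d}-a_k\le\eta$ for all $k$. Then*
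$$w_n(a_d)\le a_d-\sum_{t\ge0}\delta^t(a_{t+d}-a_t).$$

**Proof** For $i=0,\dots,d$, let arm $i$ be the ladder $(a_i,a_{i+n},a_{i+2n},\dots)$. By Theorem 4.1 and Example 3.2, $V=a_d$. Play the arms in rotation. At date $t$ the indices are $a_t,\dots,a_{t+d}$, and the arm played has index $a_t$. So this is an $\eta$-index strategy. Its worth is $\sum_t\delta^t(a_t-\delta a_{t+n})$, whereas $a_d=\sum_t\delta^t(a_{t+d}-\delta a_{t+n})$ by telescoping. $\square$

**Proof of the upper bounds in Theorem 5.2**

(a) Let $a=\min\{v,\kappa\}$. Let one arm always pay $v$, and let every other arm pay $v-a$ once and $v$ thereafter. Then $V=v$. An untried arm of the second kind has index $v-(1-\delta)a\ge v-\eta$. Playing a new such arm at every date has worth $v-a=(v-\kappa)^+$.

(b) Take $a_k=\min\{1,\ v-\eta+\eta\lfloor k/d\rfloor\}$. Then $a_d=v$, and $a_{t+d}-a_t$ is the coefficient of $\delta^t$ in $\Lambda(v)$. Also $a_{k+n}\le a_k+2\eta$. The hypothesis on $\eta$ says that $2\delta\eta\le(1-\delta)(v-\eta)$, so $\delta a_{k+n}\le a_k$. Now apply Lemma 5.3.

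(c) If $v\le\eta$, let one arm always pay $v$ and the others always pay $0$, and play one of the latter forever.

If $v>\eta\geq 1-\delta$, use ladders $\alpha_k=\min\{1,\alpha_0\delta^{-k}\}$, with $\alpha_0=v$ for one arm and $\alpha_0=v-\eta$ for the others. Always play an arm of lowest index. A play raises that index by at most $1-\delta\le\eta$, so all indices stay within $\eta$ of each other. Let $T$ be the first date at which they all exceed $\delta$. Each earlier play pays $0$ and multiplies the product of the indices by $1/\delta$. Hence $\delta^{-T}v(v-\eta)^d>\delta^n$, and
$$W\le\delta^T\le\delta^{-n}v(v-\eta)^d.$$

(d) The map $R(a)=a-(1-\delta)\min\{a,b\}/n$ is an increasing bijection of $[0,\infty)$. Put $a_k=\min\{1,R^{d-k}(v)\}$, where negative powers denote iterates of the inverse. Then $a_d=v$, and the steps $\rho_k=a_{k+1}-a_k$ satisfy
$$0\le\rho_k\le(1-\delta)b/n\le\eta/d.$$
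By Bernoulli's inequality, $a_k\ge(1-(1-\delta)/n)^na_{k+n}\ge\delta a_{k+n}$. So Lemma 5.3 applies.

We claim that $\rho_k\,(d+L'(a_{k+1}))=(1-\delta)L(a_{k+1})$. If $a_{k+1}<1$, then $\rho_k=(1-\delta)\min\{a_{k+1},b\}/n$, and this is (5.1). If $a_{k+1}=1$, both sides vanish. Concavity of $L$ now gives
$$L(a_k)\le L(a_{k+1})-\rho_kL'(a_{k+1})=\delta L(a_{k+1})+d\rho_k .$$
Iterating, $L(a_k)\le d\sum_t\delta^t\rho_{k+t}$. Average this over $k=0,\dots,d-1$, and use $v-\eta\le a_k\le v$ for these $k$:
$$\sum_{t\ge0}\delta^t(a_{t+d}-a_t)\ \ge\ \frac1d\sum_{k=0}^{d-1}\big(a_k-g(a_k)\big)\ \ge\ v-\eta-g(v).$$
By Lemma 5.3, $w_n(v)\le g(v)+\eta$. $\square$

## A Proof of the Lower Bounds in Theorem 5.2

Lemma A.1 reduces the problem to an inequality for functions on $[0,1]^n$. Lemmata A.2–A.4 exhibit three functions that satisfy it.

Let $I=\{1,\dots,n\}$. For $z\in[0,1]^n$, write $M(z)=\max_iz_i$, and let $(z_{-j},y)$ be $z$ with its $j$-th coordinate replaced by $y$. Given a state $x$, let $Z(x)$ be a random vector with independent coordinates $Z_i\sim F(x_i,\cdot)$. By Theorem 4.1,
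$$V=\mathbb E\,M(Z(\bar x)).\tag{A.1}$$
This representation is known. The $Z_i$ are the surrogate values discussed by Scully and Terenin (2025), and are closely related to the prevailing charges of Weber (1992). We use other functions of the same vector to bound the worth of suboptimal strategies.

Call a bounded Borel function $\Psi$ on $[0,1]^n$ *admissible* if it has the following property. For every $z$ and $j$ with $z_j\ge M(z)-\eta$, there is a number $c\le1$ such that
$$\Psi(z)-\delta\,\Psi(z_{-j},y)\ \le\ c\,(z_j-\delta y)\qquad\text{for all }y\in[z_j,1].\tag{A.2}$$

**Lemma A.1** *If $\Psi$ is admissible, every $\eta$-index strategy satisfies $W(\sigma)\ge\mathbb E\,\Psi(Z(\bar x))$.*

**Proof** Let $\Phi(x)=\mathbb E\,\Psi(Z(x))$. Fix a state $x$ and an arm $j$ whose index $\mu=\mu(x_j)$ is at least $\mu^*(x)-\eta$. Let $Z'\sim G(x_j,\cdot)$ and $Y=\max\{\mu,Z'\}$. Since $\mathbb EY=1-\int_\mu^1G(x_j,u)\,du$, equation (3.2) reads
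$$\mu-\delta\,\mathbb EY=(1-\delta)\,r(x_j)\ge0.\tag{A.3}$$
By (3.1), the law of $Z_j$ is the mixture of the point mass at $\mu$, with weight $1-\delta$, and the law of $\min\{\mu,Z'\}$, with weight $\delta$.

For $i\ne j$ we have $Z_i\le\mu(x_i)\le\mu+\eta$ almost surely. Fix any such values $z_{-j}$, and put $\psi(y)=\Psi(z_{-j},y)$. Then (A.2) applies at the point $(z_{-j},\mu)$. Using the identity $\psi(\min\{\mu,Z'\})+\psi(Y)=\psi(\mu)+\psi(Z')$, and then (A.2) and (A.3), we get
$$\mathbb E\psi(Z_j)-\delta\,\mathbb E\psi(Z')=\psi(\mu)-\delta\,\mathbb E\psi(Y)\le c\,(\mu-\delta\,\mathbb EY)\le(1-\delta)r(x_j).$$
Integrate the two ends over $z_{-j}$. By the definition of $G$,
$$\Phi(x)\le(1-\delta)r(x_j)+\delta\int\Phi(x_{-j},s')\,q(ds'|x_j).$$
Apply this at $(x^t,i_t)$, multiply by $\delta^t$, take expectations and sum over $t$. $\square$

For the remaining lemmata, write
$$\hat z_i=\max\{z_i,\ M(z)-\eta\}.$$
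When checking (A.2), we put $z'=(z_{-j},y)$. Since $M(z)-\eta\le z_j\le y$,
$$\hat z_j=z_j,\qquad \hat z'_j=y,\qquad \hat z'_i\ge\hat z_i\quad(i\ne j).\tag{A.4}$$

**Lemma A.2** *The function $\Psi_1(z)=\prod_i\hat z_i$ is admissible, and $\Psi_1\ge M\,((M-\eta)^+)^{d}$.*

**Proof** Let $c=\prod_{i\ne j}\hat z_i\le1$. By (A.4), $\Psi_1(z)=cz_j$ and $\Psi_1(z')\ge cy$. This gives (A.2). The lower bound is immediate from the definition of $\hat z$. $\square$

The second function involves an auxiliary problem. There are $d$ piles, of sizes $p=(p_1,\dots,p_d)\in[0,\infty)^d$. At each date $t$, an amount $\ell_t\in[0,\eta]$ is removed from one pile, which may not become negative. Let $H(p)$ be the supremum of $\sum_t\delta^t\ell_t$.

The function $H$ is non-negative, symmetric and non-decreasing. It is 1-Lipschitz in each coordinate, as one sees by truncating the removals from that pile. With $e_k$ the $k$-th unit vector,
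$$H(p)\ge\ell+\delta H(p-\ell e_k)\qquad\text{for }0\le\ell\le\min\{\eta,p_k\}.\tag{A.5}$$

Suppose all piles have size $\pi$. A pile used $m$ times yields at most $\min\{\pi,\eta m\}$, which is concave in $m$. So using the piles in rotation, and always removing as much as possible, maximizes every partial sum $\ell_0+\dots+\ell_t$. It therefore maximizes $\sum_t\delta^t\ell_t=(1-\delta)\sum_t\delta^t(\ell_0+\dots+\ell_t)$. Taking $\pi=1-u+\eta$ gives
$$H(\pi,\dots,\pi)=\Lambda(u)=\frac{1-\delta^d}{1-\delta}\int_0^{1-u+\eta}\delta^{\,d\lfloor s/\eta\rfloor}\,ds .\tag{A.6}$$
In particular, $\Lambda$ is non-negative, non-increasing and concave on $[0,1]$.

Let $p(z)$ be the list of the $n$ numbers $1-\hat z_i$, with one occurrence of $1-M(z)$ deleted.

**Lemma A.3** *The function $\Psi_2(z)=M(z)-H(p(z))$ is admissible with $c=1$, and $\Psi_2\ge M-\Lambda(M)$.*

**Proof** Every entry of $p(z)$ is at most $1-M(z)+\eta$, so the lower bound follows from (A.6).

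For admissibility, write $M=M(z)$, $p=p(z)$ and $p'=p(z')$. Put
$$\gamma=M-z_j\in[0,\eta],\qquad \ell=\min\{y,M\}-z_j\in[0,\gamma].$$
Then $M(z')-y=\gamma-\ell$. So (A.2) with $c=1$ is equivalent to
$$\gamma-\delta(\gamma-\ell)+\delta H(p')\le H(p).\tag{A.7}$$
If $\gamma=0$, we may delete coordinate $j$ from both lists. Then $p'\le p$ by (A.4), and (A.7) follows.

Suppose $\gamma>0$. Then $p$ contains the entry $p_j=1-z_j\ge\gamma$. We claim that $p'\le p-\ell e_j$ after reordering. If $y\le M$, this holds with equality. If $y>M$, coordinate $j$ is deleted from the new list, and the formerly deleted coordinate takes its place. That coordinate has an entry of at most $1-M=p_j-\ell$, and the remaining entries do not increase, by (A.4). This proves the claim.

By the claim and the Lipschitz property,
$$H(p')\le H(p-\ell e_j)\le H(p-\gamma e_j)+\gamma-\ell .$$
The left side of (A.7) is thus at most $\gamma+\delta H(p-\gamma e_j)$, which is at most $H(p)$ by (A.5). $\square$

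The third function joins the first two. Put $\theta=b+2\eta$ and
$$\Psi_3(z)=\begin{cases}h(b)\,\theta^{-n}\,\Psi_1(z),&M(z)<\theta,\\ \Psi_2(z),&M(z)\ge\theta .\end{cases}$$
The second case is empty if $\theta>1$.

**Lemma A.4** *The function $\Psi_3$ is admissible, and $\Psi_3\ge g(M-3\eta)$.*

**Proof** We first show that
$$u-\Lambda(u)\ge h(u-2\eta)\qquad\text{for }u\in[0,1].\tag{A.8}$$
Let $\lambda=1-\delta$ and $N=d\lceil(1-u+\eta)/\eta\rceil$. The terms of $\Lambda(u)$ vanish for $t\ge N$, so $\Lambda(u)\le\kappa(1-\delta^N)$. Using $0\le e^{-\lambda}-\delta\le\lambda^2/2$ and $se^{-s}\le1/e$,
$$e^{-\lambda N}-\delta^N\le Ne^{-\lambda(N-1)}\frac{\lambda^2}{2}\le\frac{\lambda}{2}.$$
Since $\lambda N\le d(1-u+2\eta)/\kappa$ and $\kappa\lambda=\eta$, we obtain
$$\Lambda(u)\le\kappa\big(1-e^{-d(1-u+2\eta)/\kappa}\big)+\eta/2.$$
This implies (A.8).

Next we check admissibility. If $M(z)\ge\theta$, then $M(z')\ge\theta$, and Lemma A.3 applies. If $M(z)<\theta$, take
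$$c=h(b)\,\theta^{-n}\prod_{i\ne j}\hat z_i\ \le\ h(b)/\theta\ \le\ 1 .$$
Then $\Psi_3(z)=cz_j$, so it suffices to show that $\Psi_3(z')\ge cy$. If $M(z')<\theta$, this follows from (A.4). Otherwise $M(z')=y$ and $\theta\le y\le1$. By Lemma A.3, the fact that $\Lambda$ is non-negative and non-increasing, and (A.8) at $u=\theta$,
$$\Psi_3(z')\ge y-\Lambda(y)\ge y\,\frac{\theta-\Lambda(\theta)}{\theta}\ge y\,\frac{h(b)}{\theta}\ge cy .$$

It remains to prove the lower bound. Write $M=M(z)$. If $M\ge\theta$, then $M-2\eta\ge b$, and Lemma A.3 and (A.8) give
$$\Psi_3(z)\ge h(M-2\eta)=g(M-2\eta)\ge g(M-3\eta).$$
If $M<\theta$ and $M\le3\eta$, then $\Psi_3(z)\ge0=g(M-3\eta)$. In the remaining case $0<M-3\eta<b$, and
$$\Psi_3(z)\ge h(b)\Big(\frac{M-\eta}{b+2\eta}\Big)^n\ge h(b)\Big(\frac{M-3\eta}{b}\Big)^n=g(M-3\eta).\qquad\square$$

To finish, observe that the three functions
$$u-\Lambda(u),\qquad u\,((u-\eta)^+)^d,\qquad g(u-3\eta)$$
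are convex on $[0,1]$. Let $\chi$ be any one of them, and let $\Psi$ be the corresponding function $\Psi_2$, $\Psi_1$ or $\Psi_3$. For every $\eta$-index strategy $\sigma$, Lemmata A.1–A.4, Jensen's inequality and (A.1) give
$$W(\sigma)\ \ge\ \mathbb E\,\Psi(Z(\bar x))\ \ge\ \mathbb E\,\chi\big(M(Z(\bar x))\big)\ \ge\ \chi(V).$$
These are the lower bounds in (b), (c) and (d), respectively. $\square$

## References

[1] Banks, J.S. and R.K. Sundaram (1992) Denumerable-Armed Bandits, *Econometrica* 60(5), 1071–1096.

[2] Edwards, J. (2019) Practical Calculation of Gittins Indices for Multi-armed Bandits, arXiv:1909.05075.

[3] Fay, N.A. and J.C. Walrand (1991) On Approximately Optimal Index Strategies for Generalised Arm Problems, *Journal of Applied Probability* 28.

[4] Gittins, J.C. and D.M. Jones (1974) A Dynamic Allocation Index for the Sequential Design of Experiments, in (J. Gani et al., Eds.) *Progress in Statistics*, North Holland, Amsterdam.

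[5] Glazebrook, K.D. (1982) On the Evaluation of Suboptimal Strategies for Families of Alternative Bandit Processes, *Journal of Applied Probability* 19, 716–722.

[6] Kaspi, H. and A. Mandelbaum (1998) Multi-Armed Bandits in Discrete and Continuous Time, *Annals of Applied Probability* 8, 1270–1290.

[7] Katehakis, M.N. and A.F. Veinott, Jr. (1987) The Multi-Armed Bandit Problem: Decomposition and Computation, *Mathematics of Operations Research* 12, 262–268.

[8] Scully, Z. and A. Terenin (2025) The Gittins Index: A Design Principle for Decision-Making Under Uncertainty, arXiv:2506.10872.

[9] Sundaram, R.K. (2003) Generalized Bandit Problems, manuscript dated May 27, Stern School of Business, New York University.

[10] Wang, C. (2023) The Gittins Index is Optimal for Dynamic Allocation with Conditionally Independent Filtrations, arXiv:2312.09350.

[11] Weber, R. (1992) On the Gittins Index for Multiarmed Bandits, *Annals of Applied Probability* 2, 1024–1033.

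[12] Whittle, P. (1980) Multi-Armed Bandits and the Gittins Index, *Journal of the Royal Statistical Society, Series B* 42, 143–149.
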